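\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand\BBR{\mathbb{R}}
\newcommand\BBP{\mathbb{P}}
\newcommand\BBE{\mathbb{E}}
\newcommand\BBM{\mathbb{M}}
\newcommand\cC{\mathcal{C}}
\newcommand\ve{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\CIS}{CIS}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Projections in Positive Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lodhia, H\"utter, Uhler and Zwiernik showed that if some ordering makes a
Gaussian vector conditionally increasing in sequence (CIS), then greedy
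backward elimination finds such an ordering. We give a short proof based on
one observation: if the orthogonal projections onto two subspaces preserve a
closed cone, then so does the projection onto their intersection. The same
argument extends the theorem from Gaussians to all distributions with a
positive density. We also give short, self-contained proofs of their results on
noisy recovery, on the equivalence of the CIS property with non-negativity of
structural coefficients, and on Markov equivalence of the resulting models.
\end{abstract}

\maketitle

\section{Introduction}

For Gaussian vectors, the classical notions of positive dependence are sign
conditions. Association amounts to non-negative correlations \cite{Pitt}, and
total positivity to non-negative partial correlations \cite{KR}. Lodhia,
H\"utter, Uhler and Zwiernik \cite{LHUZ} studied a sign condition adapted to a
directed acyclic graph (DAG). For a DAG $G$ on $V=\{1,\ldots,m\}$, let
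$\BBM(G)$ be the set of laws of vectors $X$ satisfying
\begin{equation}\label{eq:SEM}
X_i\;=\;\sum_{j\in\Pa_G(i)}\Lambda_{ij}X_j+\ve_i,\qquad i\in V,
\end{equation}
where $\Pa_G(i)$ is the parent set of $i$ and the $\ve_i$ are independent
centered Gaussians of positive variance. Requiring all $\Lambda_{ij}\geq0$
defines the submodel $\BBM_+(G)$. This submodel is tied to an older concept,
for which we refer to \cite{MS}.

\begin{definition}\label{def:CIS}
The variable $X_k$ is \emph{stochastically increasing} in $X_B=(X_j)_{j\in B}$
if $\BBP(X_k\geq t\mid X_B=x)$ is coordinatewise non-decreasing in $x$ for each
$t\in\BBR$. A permutation $\sigma$ is a \emph{CIS ordering} of $X$ if each
$X_{\sigma(i)}$ is stochastically increasing in
$(X_{\sigma(1)},\ldots,X_{\sigma(i-1)})$. When the identity is a CIS ordering,
$X$ is \emph{conditionally increasing in sequence} (CIS).
\end{definition}

Our main subject is the recovery theorem \cite[Theorem~6.2]{LHUZ}. Choose any
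variable that is stochastically increasing in all the others, place it last,
and repeat with the remaining variables. The theorem says that for a Gaussian
vector with a CIS ordering, no sequence of choices leads to a dead end. The
difficulty is that the CIS property is not inherited by arbitrary marginals.
The proof in \cite{LHUZ}, which is the only one we know of, rests on a
reordering lemma \cite[Lemma~6.1]{LHUZ}. That lemma is proved by a downward
induction on two families of inequalities for inverses of principal
submatrices, with two Schur complement identities at each step.

We prove the recovery theorem as Theorem~\ref{th:main} below, without any
reordering or Schur complements. Call a set $A$ monotone if regression on
$X_A$ preserves the cone spanned by $X_1,\ldots,X_m$. Every set of remaining
variables is monotone by the tower property, and monotone sets are closed
under intersection by alternating projections. Intersecting the remaining set
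with an initial segment of a CIS ordering then exhibits a variable that can be
removed. With non-decreasing functions in place of the cone, the same proof
applies to every distribution with a positive density
(Theorem~\ref{th:general}).

The tools are classical. Convergence of alternating projections is due to von
Neumann \cite{vN}, and we include its standard short proof. For its connection
with conditional expectations and the Gibbs sampler, see \cite{BC,BPR,DKS}.
Passing monotonicity to the limit of a resampling dynamics is the idea behind
Holley's proof of the FKG inequality \cite{Holley}. We have not seen these
ideas applied to CIS orderings.

We also reprove the characterization of the pairs of DAGs with
$\BBM_+(G)=\BBM_+(H)$ given in \cite[Theorem~4.3]{LHUZ}. The original argument
goes through the theory of ordinary Markov equivalence \cite{VP,Chickering}.
Ours needs only to know which pairs of variables are correlated.

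\subsection{Outline}
Section~\ref{sec:structure} expresses positive dependence through projections.
Section~\ref{sec:markov} deals with Markov equivalence.
Section~\ref{sec:ordering} proves the recovery theorem and then its noisy and
non-Gaussian versions. The complete proof of the recovery theorem consists of
Lemma~\ref{lem:removable} and Section~\ref{sec:population}.

\subsection{Notation}
We write $[j]=\{1,\ldots,j\}$, with $[0]=\emptyset$, and $A\setminus k$ for
$A\setminus\{k\}$. Except in Section~\ref{sec:general}, $X$ is Gaussian with
positive definite covariance $\Sigma$. We take it to be centered, since
translations do not affect Definition~\ref{def:CIS}. The set of such laws with
CIS ordering $\sigma$ is $\CIS_\sigma$. The precision matrix of $X_A$ is
$K^A=(\Sigma_{A,A})^{-1}$.

Let $L_A$ be the linear span of $\{X_a:a\in A\}$. Give $L_V$ the inner product
$\BBE[YZ]$, and let $P_A$ be the orthogonal projection onto $L_A$, so that
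$P_AY=\BBE[Y\mid X_A]$. Let
\[
\cC\;=\;\{c_1X_1+\cdots+c_mX_m:\;c_1,\ldots,c_m\geq0\}.
\]
Since the $X_i$ are linearly independent, $\cC$ is closed, $\cC\cap L_A$ is the
cone spanned by $\{X_a:a\in A\}$, and $L_A\cap L_B=L_{A\cap B}$.

\section{Structure of positive regressions}\label{sec:structure}

The result of this section combines Theorems~2.1 and~2.5 of \cite{LHUZ}. A
permutation $\sigma$ is a \emph{topological ordering} of $G$ if parents precede
their children in the list $\sigma(1),\ldots,\sigma(m)$.

\begin{theorem}\label{th:structure}
If $\sigma$ is a topological ordering of $G$, then
$\BBM_+(G)=\BBM(G)\cap\CIS_\sigma$. If moreover $G$ is complete, then
$\BBM_+(G)=\CIS_\sigma$.
\end{theorem}

We first record standard facts on Gaussian regression; compare
\cite[Lemma~2.2]{LHUZ}.

\begin{lemma}\label{lem:removable}
For $k\in A\subseteq V$ and $B=A\setminus k$, the following are equivalent:
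\begin{enumerate}
\item[(a)] $X_k$ is stochastically increasing in $X_B$;
\item[(b)] $P_BX_k\in\cC$;
\item[(c)] $K^A_{kj}\leq0$ for all $j\in B$;
\item[(d)] $P_B(\cC\cap L_A)\subseteq\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
The residual $X_k-P_BX_k$ is a non-degenerate Gaussian independent of $X_B$.
Hence $\BBP(X_k\geq t\mid X_B)$ is a strictly increasing function of the linear
form $P_BX_k$, which gives (a)$\Leftrightarrow$(b). The variable
$\sum_{j\in A}K^A_{kj}X_j$ is orthogonal to $L_B$ because
$K^A\Sigma_{A,A}=I$. Applying $P_B$ to it yields
$K^A_{kk}P_BX_k=-\sum_{j\in B}K^A_{kj}X_j$ with $K^A_{kk}>0$, which gives
(b)$\Leftrightarrow$(c). Finally, $P_B$ fixes every generator of $\cC\cap L_A$
other than $X_k$, which gives (b)$\Leftrightarrow$(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Relabel so that $\sigma$ is the identity. Under \eqref{eq:SEM}, $\ve_i$ is
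orthogonal to $L_{[i-1]}$, so
$P_{[i-1]}X_i=\sum_{j\in\Pa_G(i)}\Lambda_{ij}X_j$. By
Lemma~\ref{lem:removable}, $X$ is then CIS exactly when all
$\Lambda_{ij}\geq0$. If $G$ is complete, every $X$ satisfies \eqref{eq:SEM}
with the Gram--Schmidt residuals $\ve_i=X_i-P_{[i-1]}X_i$.
\end{proof}

\section{Markov equivalence for positive models}\label{sec:markov}

As in \cite{LHUZ}, an arrow $i\to j$ of $G$ is \emph{trivially covered} if
$\Pa_G(i)=\emptyset$ and $\Pa_G(j)=\{i\}$. Reversing it leaves $j$ without
parents, and so creates no cycle. The \emph{skeleton} of a DAG is its
underlying undirected graph. In the next theorem, the equivalence of (a) and
(c) is \cite[Theorem~4.3]{LHUZ}. The proof is shortened by passing through (b).

\begin{theorem}\label{th:markov}
For DAGs $G$ and $H$ on $V$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\BBM_+(G)=\BBM_+(H)$;
\item[(b)] $G$ and $H$ have the same skeleton, and $\Pa_G(j)=\Pa_H(j)$ whenever
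either set has at least two elements;
\item[(c)] successive reversals of trivially covered arrows turn $G$ into $H$.
\end{enumerate}
\end{theorem}

The test distribution used below appears, with two parents, in \cite{LHUZ}.
Choosing a reversed arrow that is extremal in a topological ordering is a
device of Chickering \cite{Chickering}.

\begin{proof}
(a)$\Rightarrow$(b). Fix $j$, put $S=\Pa_G(j)$, and consider the law in
$\BBM_+(G)$ given by
\[
X_j=\sum_{i\in S}X_i+\ve_j,\qquad X_v=\ve_v\quad\text{for }v\neq j.
\]
Its correlated pairs are exactly the pairs $\{i,j\}$ with $i\in S$. Represent
this law over $H$ with coefficients $\Lambda\geq0$, and let $H_0$ be the
subgraph of arrows with positive coefficient. Since
$(I-\Lambda)^{-1}=\sum_{r\geq0}\Lambda^r$, each variable is a combination, with
positive weights, of the noises at its ancestors in $H_0$, itself included. So
two variables are correlated exactly when they have a common ancestor in $H_0$.

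It follows that every edge of $H_0$ has the form $\{i,j\}$ with $i\in S$. Each
of these edges occurs, since otherwise $i$ would be isolated in $H_0$ and
uncorrelated with $j$. If $|S|\geq2$, they all point to $j$, since
$i\leftarrow j\to k$ or $i\leftarrow j\leftarrow k$ would make two elements
$i,k$ of $S$ correlated. Thus the skeleton of $G$ is contained in that of $H$,
and $\Pa_G(j)\subseteq\Pa_H(j)$ whenever $|\Pa_G(j)|\geq2$. Exchanging $G$ and
$H$ gives (b).

(b)$\Rightarrow$(c). Suppose $G\neq H$. Among the arrows $i\to j$ of $G$ that
are reversed in $H$, take one with $i$ earliest in a topological ordering of
$G$. Both $i$ and $j$ have different parent sets in the two graphs, so (b)
forces $\Pa_G(j)=\{i\}$ and $\Pa_H(i)=\{j\}$. By the choice of $i$, no arrow of
$G$ into $i$ is reversed in $H$, so
$\Pa_G(i)\subseteq\Pa_H(i)\setminus j=\emptyset$. Hence $i\to j$ is trivially
covered. Its reversal changes only the parent sets of $i$ and $j$, which still
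have at most one element. So (b) persists with one fewer reversed arrow, and
we can repeat.

(c)$\Rightarrow$(a). Let $H$ arise by reversing one trivially covered arrow
$i\to j$. For a law in $\BBM_+(G)$ we have $X_i=\ve_i$ and
$X_j=\Lambda_{ji}X_i+\ve_j$, so $\lambda=\Cov(X_i,X_j)/\Var(X_j)\geq0$. The
variables $\ve_j'=X_j$ and $\ve_i'=X_i-\lambda X_j$ are non-zero, orthogonal
linear combinations of $\ve_i$ and $\ve_j$. Using them as the noises at $j$ and
$i$, and keeping all other equations, places the law in $\BBM_+(H)$. The arrow
$j\to i$ is trivially covered in $H$, so the opposite inclusion holds too.
\end{proof}

\section{Finding a CIS ordering by projections}\label{sec:ordering}

Say that $k\in A$ is \emph{removable} from $A$ if $X_k$ is stochastically
increasing in $X_{A\setminus k}$. \emph{Backward elimination} is the following
procedure.
\begin{enumerate}
\item Start with $A=V$.
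\item While $A\neq\emptyset$, choose any $k$ that is removable from $A$, set
$\sigma(|A|)=k$, and replace $A$ by $A\setminus k$.
\end{enumerate}
By Lemma~\ref{lem:removable}, $k$ is removable exactly when row $k$ of $K^A$
has no positive off-diagonal entry, so this is the procedure of
\cite[Theorem~6.2]{LHUZ}. By Definition~\ref{def:CIS}, the outputs of its
completed runs are exactly the CIS orderings.

\subsection{The population case}\label{sec:population}

\begin{theorem}\label{th:main}
If the Gaussian vector $X$ has a CIS ordering, then backward elimination runs
to completion and returns a CIS ordering, whatever choices are made.
\end{theorem}

Call $A\subseteq V$ \emph{monotone} if $P_A\cC\subseteq\cC$. We need two
closure properties.

\begin{lemma}\label{lem:monotone}
Let $A$ and $B$ be monotone.
\begin{enumerate}
\item[(i)] If $k$ is removable from $A$, then $A\setminus k$ is monotone.
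\item[(ii)] $A\cap B$ is monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the tower property and Lemma~\ref{lem:removable}(d),
\[
P_{A\setminus k}\,\cC\;=\;P_{A\setminus k}P_A\,\cC\;\subseteq\;
P_{A\setminus k}(\cC\cap L_A)\;\subseteq\;\cC.
\]

(ii) The operator $T=P_AP_BP_A$ is self-adjoint with spectrum in $[0,1]$. By
the spectral theorem, $T^nY$ converges to the orthogonal projection of $Y$ onto
the fixed space of $T$. An orthogonal projection strictly shortens every vector
that it moves, so this fixed space is $L_A\cap L_B=L_{A\cap B}$. Since
$T\cC\subseteq\cC$ and $\cC$ is closed, $P_{A\cap B}Y=\lim_nT^nY\in\cC$ for
every $Y\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Relabel so that $X$ is CIS. The set $V$ is monotone, so by (i) every set
reached in any run of the procedure is monotone. This includes all the initial
segments, which are reached by removing $m,m-1,\ldots,1$. Let $A\neq\emptyset$
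be reached in some run, and let $j=\max A$. Then
\[
A\setminus j\;=\;A\cap[j-1]
\]
is monotone by (ii), so $j$ is removable from $A$ by
Lemma~\ref{lem:removable}(d). Hence the run can always continue.
\end{proof}

\begin{remark}
The reordering lemma \cite[Lemma~6.1]{LHUZ} is a by-product. If $X$ is CIS and
$A$ is monotone, then $A\cap[j-1]$ is monotone for every $j\in A$, so $X_A$ is
CIS in the inherited order. That lemma is the case $A=V\setminus k$ with $k$
removable from $V$.
\end{remark}

\subsection{Recovery from estimated regressions}

For non-empty $B$ and $k\notin B$, let $\beta^{(k,B)}$ be the coefficient
vector of $P_BX_k$, and let $\hat\beta_n^{(k,B)}$ estimate it from $n$
observations. Suppose that the thresholds $t_n>0$ satisfy
\begin{equation}\label{eq:consistent}
t_n\to0,\qquad
\BBP\big(\|\hat\beta_n^{(k,B)}-\beta^{(k,B)}\|_\infty<t_n\big)\to1
\quad\text{for all }(k,B).
\end{equation}
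The second condition holds if $n^\alpha(\hat\beta_n^{(k,B)}-\beta^{(k,B)})\to0$
in probability and $n^\alpha t_n\to\infty$. The next result therefore contains
\cite[Theorem~6.4]{LHUZ}.

\begin{theorem}\label{th:noisy}
Assume \eqref{eq:consistent}, and let $X$ have a CIS ordering, with $m\geq2$.
Run backward elimination, declaring $k$ removable from $A$ when all entries of
$\hat\beta_n^{(k,A\setminus k)}$ exceed $-t_n$. When two indices remain, order
them arbitrarily. With probability tending to one, this yields a CIS ordering.
\end{theorem}

\begin{proof}
There are finitely many pairs $(k,B)$. Hence there is a $\delta>0$ such that
every negative entry of every $\beta^{(k,B)}$ is at most $-\delta$, and the
events in \eqref{eq:consistent} hold simultaneously with probability tending to
one. If they hold and $2t_n\leq\delta$, then an estimated entry exceeds $-t_n$
exactly when the true entry is non-negative. All tests are then correct, and
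Theorem~\ref{th:main} applies. When two indices remain, one of them is
removable, and so is the other because $K^A$ is symmetric.
\end{proof}

\subsection{Recovery beyond the Gaussian case}\label{sec:general}

Now let $X$ be any random vector whose law has the same null sets as a product
$\nu$ of $\sigma$-finite Borel measures on $\BBR$. Equivalently, $X$ has a
strictly positive density with respect to $\nu$. Strictly positive binary
distributions are an example. We read Definition~\ref{def:CIS} as requiring
$\BBP(X_k\geq t\mid X_B)=g_t(X_B)$ almost surely, for some non-decreasing Borel
function $g_t:\BBR^B\to[0,1]$.

\begin{theorem}\label{th:general}
Theorem~\ref{th:main} holds for every such $X$.
\end{theorem}

\begin{proof}
Let $L_A$ now be the Hilbert space of square-integrable functions of $X_A$, let
$P_A=\BBE[\,\cdot\mid X_A]$, and let
\[
\cC\;=\;\{f(X):\;f:\BBR^m\to[0,1]\text{ Borel and non-decreasing}\}.
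\]
Apart from general properties of orthogonal projections,
Section~\ref{sec:population} used three facts: $\cC$ is closed,
$L_A\cap L_B=L_{A\cap B}$, and conditions (a) and (d) of
Lemma~\ref{lem:removable} are equivalent. We check them in turn.

If a sequence $f_n(X)\in\cC$ converges in $L^2$, then a subsequence converges
almost surely. The pointwise upper limit of the $f_n$ along this subsequence is
Borel, non-decreasing and $[0,1]$-valued. So $\cC$ is closed.

Suppose $f(X)=g(X_A)$ almost surely. Then $f(x)=g(x_A)$ for $\nu$-almost every
$x$, and Fubini's theorem gives a fixed $y\in\BBR^{V\setminus A}$ with
$f(X)=f(X_A,y)$ almost surely. Taking $f$ to depend only on the coordinates in
$B$ shows that $L_A\cap L_B=L_{A\cap B}$. Taking $f$ non-decreasing shows that
each element of $\cC\cap L_A$ is a non-decreasing Borel function of $X_A$.

Finally, let $B=A\setminus k$. If (d) holds, then
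$P_B\mathbf 1\{X_k\geq t\}\in\cC\cap L_B$ for every $t$, which gives (a). If (a)
holds, we use the standard quantile construction
\[
q(x,u)\;=\;\sup\{t\in\mathbb Q:\;g_t(x)>u\}\;\in\;[-\infty,\infty].
\]
This function is Borel and non-decreasing in $x$. For $U$ uniform on $(0,1)$
and almost every value $x$ of $X_B$, the law of $q(x,U)$ is the conditional law
of $X_k$ given $X_B=x$. Write an element of $\cC\cap L_A$ as $f(X_B,X_k)$ with
$f$ Borel, non-decreasing and $[0,1]$-valued, and set $f(x,-\infty)=0$ and
$f(x,\infty)=1$. Then
\[
P_Bf(X_B,X_k)\;=\;\int_0^1f\big(X_B,q(X_B,u)\big)\,du\;\in\;\cC,
\]
which gives (d).
\end{proof}

\end{document}
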